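\documentclass[12pt,letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Hopfield Neural Networks for Online Parameter Estimation: The Exact Conditioning Threshold for Global Tracking under Slow Drift and Small Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a continuous-time Hopfield neural network (HNN) estimator with $p$ hyperbolic-tangent neurons tracks a slowly drifting target from every initial state. The weights are symmetric and time-varying, with curvature in $[c,\Lambda]$, $c>0$, and the target stays within a fraction $r<1$ of the neuron range. Silva's recent ultimate bound for this estimator also assumes that the neurons never approach saturation.

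For small drift and disturbances, we show that this assumption can be dropped if and only if $(\Lambda-c)/(\Lambda+c)$ is below an explicit number $q_p(r)$. Below the threshold, every trajectory converges exponentially to a ball whose radius is of the order of the drift speed and the disturbance size. At or above it, arbitrarily slow drift and arbitrarily small disturbances can lock an open set of initial states in saturation. For $r=1/2$ and $p\ge4$, the critical condition number is $7+4\sqrt3$. For any conditioning and small perturbations, the bound still holds from internal states of size up to the order of the inverse drift speed. Its rate is optimal, and for $p\ge2$ its radius is optimal to first order among bounds that do not involve $\Lambda$. A tuning rule for the neuron range follows.
\end{abstract}

\section{Introduction and Background}

\subsection{Problem setting and motivation}
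An online estimator should follow drifting parameters, tolerate disturbances, and recover from any state in which a transient leaves it. Silva \cite{Silva25} proposed a constraint-aware Hopfield estimator (CA-HNN) for such tasks. The main result of that work, \cite[Theorem~1]{Silva25}, asserts global uniform ultimate boundedness (GUUB) with an explicit rate and radius.

That theorem relies on an unsaturation hypothesis \cite[Assumption~4]{Silva25}: the activation slopes must stay above a constant $\delta>0$, both at the target and along the trajectory. The first requirement is met by choosing the neuron range. The second is a property of the unknown solution, and it excludes the states from which recovery is in doubt. We ask when it can be removed.

\subsection{Hopfield neural networks}
The network considered here goes back to Hopfield and Tank \cite{HT85}. Atencia, Joya and Sandoval \cite{AJS04,AJS05} used it for identification with time-varying least-squares weights. They obtained convergence for constant parameters, and convergence to a bounded neighbourhood for varying ones. Alonso, Mendon\c{c}a and Rocha \cite{AMR09} gave a stability and robustness analysis under a weaker excitation condition. The logarithmic Lyapunov function of this literature is a Bregman divergence, as in mirror-descent adaptation \cite{BS21}.

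In \cite{Silva25} the least-squares weights are replaced by projectors. The sequel \cite{Silva26} proves Bregman descent for fixed weights and bias; its ultimate bound is conditional on an assumed decrease inequality and an invariant domain. For gradient flows of a fixed objective, robustness to small disturbances is studied in \cite{CJS23}. We know of no earlier result that decides whether the HNN error becomes small with the drift, uniformly over all initial states.

We borrow four tools: the Bregman function just mentioned, estimates for it in the style of Bach \cite{Bach10}, the turning-angle criterion for products of positive matrices \cite{Strang62,Gus68}, and the fluid-limit method of queueing theory \cite{Dai95}. All the forms needed are proved below.

\subsection{Contributions}
Let the curvature lie in $[c,\Lambda]$ with $c>0$, and put $q=(\Lambda-c)/(\Lambda+c)$. Let the target stay within a fraction $r$ of the neuron range $\alpha$ and move at speed at most $L$. Let $G$ bound the disturbance, let $\kappa$ be the network gain, and put $\delta=1-r^2$.

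\begin{itemize}
\item \emph{Exact threshold (main result, Theorem~\ref{thm:main}).} The worst ultimate error over all such data and all initial states tends to zero with $(G,L)$ if and only if $q<q_p(r)$, where
\begin{equation}\label{eq:qp}
q_p(r)=\min\Big\{\frac{1-r\sigma}{\sqrt{1-2r\sigma+r^2}}\ :\ \sigma=\frac{2j}{k}-1,\ \ 1\le k\le p,\ \ 0\le j\le k\Big\}
\end{equation}
with $j,k$ integers. In that case, for small $(G,L)$, the rate and the first-order radius are
\begin{equation}\label{eq:rho}
\gamma=\kappa\delta c,\qquad \rho=\frac1{\sqrt\delta}\Big(\frac Gc+\frac L\gamma\Big).
\end{equation}

\item \emph{Arbitrary conditioning (Theorem~\ref{thm:region}).} Under the unsaturation hypothesis, \eqref{eq:rho} is valid for all $q$, $G$ and $L$. This corrects the radius stated in \cite{Silva25} and needs no bound on the derivative of the weights. Without that hypothesis, and for small $(G,L)$, it is valid to first order from internal states of size up to order $1/L$. This order is optimal when $q>q_p(r)$.

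\item \emph{Dimension-free constants (Theorem~\ref{thm:free}).} If $q<\sqrt\delta=\lim_{p\to\infty}q_p(r)$, the global bound has explicit constants that do not depend on $p$. A time-averaged mean-square bound then holds for random disturbances of any finite power.

\item \emph{Sharpness (Theorem~\ref{thm:sharp}).} The rate $\gamma$ cannot be raised. For $p\ge2$, the radius $\rho$ is the best first-order radius that does not involve $\Lambda$. For each fixed $\Lambda$, it is within a factor $\delta^{-1/2}$ of the best one.
\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:map} fixes the model. Section~\ref{sec:stab} contains the assumptions, the theorems and the tuning rules. Section~\ref{sec:ex} gives worked examples, and Section~\ref{sec:end} concludes.

\section{Mapping the Estimator onto a Normalised Error System}\label{sec:map}

\subsection{The estimator}
With gains $\alpha,\beta>0$ and $\kappa=\alpha\beta/2$, the network is
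\begin{equation}\label{eq:hnn}
\dot u=-\Pi(t)v+b(t)+Hd(t),\qquad v=\alpha\tanh\big(\tfrac\beta2u\big)\in\mathbb R^p .
\end{equation}
The target $v^*$ solves $\Pi v^*=b$, and the error is $e=v-v^*$. In terms of the outputs,
\[
\dot v=\kappa D(v)(-\Pi e+Hd),\qquad D(v)=\diag(1-v_i^2/\alpha^2).
\]
This is the system of \cite[Theorem~1]{Silva25} when $\Pi=P_W+\eta P_{A,\theta}$. There, $P_W$ is the orthogonal projector onto the row space of the regressor $W(t)$, and $\eta>0$ is a weight. The matrix $P_{A,\theta}=A_\theta^\top(AA^\top)^{-1}A_\theta$ is the parameter block of the projector of the constraint matrix $A$, whose parameter columns form $A_\theta$. The least-squares HNN corresponds to $\Pi=W^\top W$.

\subsection{Normalised variables}
Put $\tau=\kappa(t-t_0)$, write a prime for $d/d\tau$, and set
\[
z=\tfrac\beta2u,\quad x=\tanh z,\quad a=v^*/\alpha,\quad z^*=\artanh a,\quad g=Hd/\alpha .
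\]
The output error is $\xi=x-a=e/\alpha$, and the internal error is $\zeta=z-z^*$. Then \eqref{eq:hnn} becomes
\begin{equation}\label{eq:z}
z'=-\Pi\xi+g .
\end{equation}
We measure the initial state by $\Delta_0=\|\zeta(0)\|_1$. Unmarked norms are Euclidean, and $\one$ is a vector of ones. The right side of \eqref{eq:z} is globally Lipschitz in $z$, so solutions exist for all time under the assumptions below. Differential inequalities are meant almost everywhere.

\section{Stability and Tracking Analysis}\label{sec:stab}

A scalar example shows first that the radius of \cite{Silva25} has to be revised.

\begin{remark}[Scalar steady state]\label{rem:scalar}
Take $p=1$, $\Pi=1$, $v^*=0$, $v(t_0)=0$ and a constant $Hd=G\in(0,\alpha/2]$. The hypotheses of \cite[Theorem~1]{Silva25} hold with $\delta=3/4$, and the radius stated there equals $\kappa G/(2\gamma)=2G/3$. However, $v(t)\to G$. In higher dimension, the proof given there also uses $e^\top D\Pi e\ge\delta c\|e\|^2$, which can fail when $D$ and $\Pi$ do not commute. We therefore use no estimate from that proof.
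\end{remark}

\subsection{Bounds for arbitrary conditioning}

\begin{assumption}[Curvature]\label{as:curv}
$\Pi(t)$ is measurable and symmetric, and $cI\preceq\Pi(t)\preceq\Lambda I$ with $c>0$. We write $m=(\Lambda+c)/2$ and $q=(\Lambda-c)/(\Lambda+c)$.
\end{assumption}

\begin{assumption}[Target]\label{as:target}
$v^*$ is Lipschitz, $\|\dot v^*\|\le L$, and $|v_i^*(t)|\le r\alpha$ for some $r\in(0,1)$. We write $\delta=1-r^2$.
\end{assumption}

\begin{assumption}[Disturbance]\label{as:dist}
$Hd$ is measurable and $\|Hd(t)\|\le G$.
\end{assumption}

Data $(\Pi,v^*,Hd)$ that satisfy all three are called \emph{admissible}. In the notation of \cite{Silva25}, one may take $c=c_\star$, $\Lambda=1+\eta$, $L=L_{\rm map}+L_{\dot\theta}$ and $G=H_\star\sqrt{L_d}$.

With $\gamma$ and $\rho$ as in \eqref{eq:rho}, define the dimensionless perturbation sizes
\[
\eps_d=\frac{G}{\alpha\delta c},\qquad \eps_\ell=\frac{L}{\alpha\delta\gamma},\qquad \eps=\eps_d+\eps_\ell=\frac{\rho}{\alpha\sqrt\delta}.
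\]
Thus $\|g\|\le c\delta\eps_d$ and $\|a'\|\le c\delta^2\eps_\ell$. The estimate we seek is
\begin{equation}\label{eq:goal}
\|e(t)\|\le\alpha C\,\ee^{-\gamma(t-t_0)}+(1+16\eps)\rho\qquad(t\ge t_0).
\end{equation}
The constant $C$ must depend on the initial state, because $\dot u$ is bounded while $u(t_0)$ is arbitrary.

We begin with the Bregman function
\[
B=\sum_iB_i,\qquad B_i=\log\cosh z_i-\log\cosh z_i^*-a_i\zeta_i,\qquad N=\sqrt{2B/\delta}.
\]
Since $B'=\xi^\top z'-\zeta^\top a'$, admissible data give
\begin{equation}\label{eq:Bdot}
B'\le-c\|\xi\|\big(\|\xi\|-\delta\eps_d\big)+c\delta^2\eps_\ell\|\zeta\| .
\end{equation}
The last term is the obstacle to a global result: $\xi$ is bounded, but $\zeta$ is not.

\begin{lemma}[Comparison of error measures]\label{lem:B}
For all $z\in\mathbb R^p$ and $a\in[-r,r]^p$,
\[
\frac{\delta N}{1+2N}\le\|\xi\|\le\sqrt\delta\,N,\qquad \|\zeta\|\le N(1+N),\qquad \delta N^2\le\min\{\|\zeta\|^2,\,4\|\zeta\|_1\}.
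\]
If also $x\in[-r,r]^p$, then $\|\xi\|\ge\delta N$ and $\|\xi\|\ge\delta\|\zeta\|$.
\end{lemma}

\begin{IEEEproof}
Fix $i$ and put $n=\sqrt{2B_i/\delta}\le N$. By symmetry, assume $\xi_i,\zeta_i\ge0$. We have
\begin{equation}\label{eq:int}
B_i=\int_0^{\xi_i}\frac{s\,ds}{1-(a_i+s)^2}=\int_0^{\zeta_i}\frac{(\zeta_i-s)\,ds}{\cosh^2(z_i^*+s)} .
\end{equation}
The denominator in the first integral lies between $\delta-2\xi_i$ and $1$. The upper bound gives $\xi_i\le\sqrt\delta\,n$. If $\xi_i<\delta/2$, the lower bound gives
\[
\xi_i^2\ge\delta n^2(\delta-2\xi_i)\ge n^2(\delta-2\xi_i)^2,
\]
so $\xi_i\ge\delta n/(1+2n)$. This is also true if $\xi_i\ge\delta/2$. Hence $\xi_i\ge\delta n/(1+2N)$.

In the second integral, $\delta\ee^{-2s}\le\cosh^{-2}(z_i^*+s)\le1$. Therefore
\[
\frac{\zeta_i^2}2\ge B_i\ge\frac\delta4\big(\ee^{-2\zeta_i}-1+2\zeta_i\big)\ge\frac{\delta\zeta_i^2}{2(1+\zeta_i)},
\]
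where the last step is equivalent to $\tanh\zeta_i\le\zeta_i$. Thus $\zeta_i^2\le n^2(1+\zeta_i)$, which implies $\zeta_i\le n+n^2\le n(1+N)$. Also $B_i\le2\zeta_i$, because $|\partial B_i/\partial z_i|=|\xi_i|\le2$.

If $|x_i|\le r$, the slope of $\tanh$ is at least $\delta$ between $z_i^*$ and $z_i$. Then $\xi_i\ge\delta\zeta_i$, and \eqref{eq:int} gives $\delta n^2\le\xi_i^2/\delta$. Summing over the coordinates proves all the claims.
\end{IEEEproof}

\begin{theorem}[Ultimate bounds for any condition number]\label{thm:region}
Let the data be admissible, and let $N_0$ be the initial value of $N$.
\begin{itemize}
\item[(a)] If $|v_i(t)|\le r\alpha$ for all $i$ and $t$, then
\[
\|e(t)\|\le\delta^{-1/2}\ee^{-\gamma(t-t_0)}\|e(t_0)\|+\rho .
\]
\item[(b)] Suppose instead that $\eps\le1/64$ and $\eps_\ell N_0^2\le1/32$. The second condition holds whenever $\eps_\ell\Delta_0\le\delta/128$. Then \eqref{eq:goal} holds with
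\[
C=2N_0\max\{1,(20N_0)^4\}\exp(16N_0+8N_0^2).
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) By \eqref{eq:Bdot} and Lemma~\ref{lem:B}, $B'\le-c\|\xi\|(\|\xi\|-\delta\eps)$ and $\|\xi\|\ge\delta N$. Since $B'=\delta NN'$, we obtain $\dot N\le-\gamma(N-\eps)$ whenever $N>\eps$. Hence $N\le N_0\ee^{-\gamma(t-t_0)}+\eps$. Now use $\|\xi\|\le\sqrt\delta N$ and $N_0\le\|\xi(0)\|/\delta$.

(b) The sufficient condition on $\Delta_0$ follows from $\delta N_0^2\le4\Delta_0$. Put
\[
\Phi(N)=\frac{N}{(1+2N)^2}-\frac{\eps_d}{1+2N}-\eps_\ell(1+N).
\]
If $\Phi(N)>0$, then $\|\xi\|\ge\delta N/(1+2N)>\delta\eps_d$. The function $s(s-\delta\eps_d)$ increases for $s\ge\delta\eps_d$. So \eqref{eq:Bdot} and Lemma~\ref{lem:B} yield
\[
\dot N\le-\gamma\,\Phi(N)\qquad\text{whenever }\Phi(N)>0 .
\]

For $1/20\le N\le N_0$, the inequality $8N\le4+4N^2$ gives
\begin{align*}
\frac{(1+2N)^2}{N}\Phi(N)&=1-\eps_d\Big(\frac1N+2\Big)-\eps_\ell\Big(\frac1N+5+8N+4N^2\Big)\\
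&\ge1-29\eps-8\eps_\ell N^2>\tfrac14 .
\end{align*}
If $N_0>1/20$, then $N$ decreases and reaches $1/20$ at a time $t_1$ with
\[
\gamma(t_1-t_0)\le4\int_{1/20}^{N_0}\frac{(1+2s)^2}{s}\,ds\le4\log(20N_0)+16N_0+8N_0^2 .
\]
If $N_0\le1/20$, put $t_1=t_0$.

Let $\bar N=\eps(1+16\eps)\le5\eps/4<1/20$ and $X=N-\bar N$. For $\bar N<N\le1/20$,
\[
\Phi(N)\ge N-\eps-5N^2\ge X+16\eps^2-10\bar N^2-10X^2\ge X(1-10X)>0 .
\]
Hence the sets $\{N\le1/20\}$ and $\{X\le0\}$ are forward invariant. After $t_1$, the quantity $X/(1-10X)$ decays at rate at least $\gamma$ while it is positive. This gives $X(t)\le2N_0\ee^{-\gamma(t-t_1)}$ for $t\ge t_1$. The same bound holds for $t\le t_1$, where $X\le N_0$. Finally, $\|e\|\le\alpha\sqrt\delta(X+\bar N)$ and $\alpha\sqrt\delta\bar N=(1+16\eps)\rho$.
\end{IEEEproof}

\subsection{Global bounds}

\begin{lemma}[Turning angle]\label{lem:angle}
Under Assumption~\ref{as:curv}, all vectors $h,\xi$ satisfy
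\[
h^\top\Pi\xi\ge m\big(h^\top\xi-q\|h\|\|\xi\|\big).
\]
Suppose that $h,\xi\ne0$ have different directions $\hat h=h/\|h\|$ and $\hat\xi=\xi/\|\xi\|$. Then equality holds for $\Pi=cI+(\Lambda-c)\varphi\varphi^\top$, where $\varphi$ is the unit vector along $\hat\xi-\hat h$.
\end{lemma}

\begin{IEEEproof}
The inequality follows from $\|\Pi-mI\|\le mq$. For the equality, note that $(\hat h^\top\varphi)(\varphi^\top\hat\xi)=-(1-\hat h^\top\hat\xi)/2$ and $\Lambda-c=2mq$.
\end{IEEEproof}

To control saturated states, we replace $B$ by $\sum_i\log\cosh\zeta_i$, whose derivative with respect to the target is bounded. The turning-angle argument then involves the factors $1-a_ix_i\in[1-r,1+r]$. Unlike the slopes $1-x_i^2$, these do not degenerate.

\begin{theorem}[Dimension-free global bounds]\label{thm:free}
Let Assumptions~\ref{as:curv} and~\ref{as:target} hold with $q<\sqrt\delta$. Put $\mu=m(\delta-q^2)/2$ and $\bar\eps=c\delta\eps/\mu$. The following hold for every initial state.
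\begin{itemize}
\item[(a)] Under Assumption~\ref{as:dist}, if $\bar\eps<1$, then
\[
\|e(t)\|\le\alpha\exp\big(\Delta_0-\kappa\mu(1-\bar\eps)(t-t_0)\big)+\frac{\alpha\bar\eps}{\sqrt{1-\bar\eps^2}} .
\]
\item[(b)] Under Assumption~\ref{as:dist}, if $\eps\le(\delta-q^2)/64$, then \eqref{eq:goal} holds with $C$ depending only on $r,q,\Delta_0$.
\item[(c)] If $Hd$ is a jointly measurable random process with $\mathbb E\|Hd(t)\|^2\le G^2$ for all $t$, then, with no restriction on $G$ or $L$,
\[
\limsup_{t\to\infty}\Big(\frac1{t-t_0}\int_{t_0}^t\mathbb E\|e(s)\|^2ds\Big)^{1/2}\le\frac{(1-q)\sqrt\delta}{\sqrt\delta-q}\,\rho .
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Let $V=\sum_i\log\cosh\zeta_i$, $y=\tanh\zeta$ and $\omega=g-(z^*)'$. Then $V'=y^\top(-\Pi\xi+\omega)$, and $\|(z^*)'\|\le\|a'\|/\delta\le c\delta\eps_\ell$.

The subtraction formula for $\tanh$ reads $\xi_i=(1-a_ix_i)y_i$. Hence $\|\xi-y\|\le r\|y\|$, that is, $2y^\top\xi\ge\|\xi\|^2+\delta\|y\|^2$. By Lemma~\ref{lem:angle},
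\begin{equation}\label{eq:Vdot}
V'\le-\frac m2\big(\|\xi\|^2-2q\|\xi\|\|y\|+\delta\|y\|^2\big)+\|y\|\|\omega\| .
\end{equation}

(a) Here $\|\omega\|\le c\delta\eps=\mu\bar\eps$. Completing the square in $\|\xi\|$ gives $V'\le-\mu\|y\|(\|y\|-\bar\eps)$. Put $S=\sqrt{\ee^{2V}-1}$. Then
\[
S^2=\prod_i(1+\sinh^2\zeta_i)-1\ge\|\zeta\|^2\ge\|\xi\|^2,\qquad
\frac{S^2}{1+S^2}=1-\prod_i(1-y_i^2)\le\|y\|^2 .
\]
Let $\bar S=\bar\eps/\sqrt{1-\bar\eps^2}$. If $S>\bar S$, then $\|y\|\ge S/\sqrt{1+S^2}>\bar\eps$. Since $V'=SS'/(1+S^2)$, it follows that
\[
S'\le-\mu\big(S-\bar\eps\sqrt{1+S^2}\big)\le-\mu(1-\bar\eps)(S-\bar S).
\]
The last step holds because $S-\bar\eps\sqrt{1+S^2}$ vanishes at $\bar S$ and has slope at least $1-\bar\eps$. As $S(0)\le\ee^{\Delta_0}$, we get $S\le\exp(\Delta_0-\mu(1-\bar\eps)\tau)+\bar S$, which proves (a).

(b) Now $\bar\eps\le1/32$. At $\tau_1=2\Delta_0/\mu$, the last bound gives $S^2\le2$. By Lemma~\ref{lem:B}, $N^2\le2/\delta$ at that time, and so $\eps_\ell N^2\le1/32$. Apply Theorem~\ref{thm:region}(b) from $\tau_1$. Before $\tau_1$ we have $\|\xi\|\le\ee^{\Delta_0}+1$. The exponent $c\delta\tau_1$ depends only on $r,q,\Delta_0$, so this initial interval is absorbed into $C$.

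(c) Maximising \eqref{eq:Vdot} over $\|y\|$ gives
\[
\frac{2\delta}{m}V'\le-\delta\|\xi\|^2+\big(q\|\xi\|+\|\omega\|/m\big)^2 .
\]
Let $Y_\tau^2=\tau^{-1}\int_0^\tau\mathbb E\|\xi\|^2$. Integrate, take expectations, and use $V\ge0$ and Minkowski's inequality:
\[
\delta Y_\tau^2\le(qY_\tau+c\delta\eps/m)^2+\frac{2\delta V(0)}{m\tau}.
\]
Since $c/m=1-q$, we conclude that $\limsup Y_\tau\le(1-q)\delta\eps/(\sqrt\delta-q)$.
\end{IEEEproof}

In a fixed dimension the condition $q<\sqrt\delta$ is not always necessary. The next lemma gives the geometric meaning of the exact constant $q_p=q_p(r)$.

\begin{lemma}[Angle of a saturated error]\label{lem:qp}
For $1\le k\le p$ and $a\in[-r,r]^k$,
\[
\one^\top(\one-a)\ge q_p\sqrt k\,\|\one-a\|,
\]
with equality for some $k\le p$ and some $a\in\{\pm r\}^k$. The sequence $q_p$ is nonincreasing, starts at $q_1=1$, and tends to $\sqrt\delta$. Moreover, $q_p=\sqrt\delta$ exactly when $(1+r)/2$ is a fraction with denominator at most $p$.
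\end{lemma}

\begin{IEEEproof}
Consider a vertex with $j$ entries equal to $r$, and put $\sigma=2j/k-1$. Then $\one^\top(\one-a)=k(1-r\sigma)$ and $\|\one-a\|^2=k(1-2r\sigma+r^2)$. By \eqref{eq:qp}, the inequality holds at all vertices, with equality in at least one case. It extends to the cube because the difference of its two sides is concave in $a$. The other claims follow from \eqref{eq:qp} and the identity
\[
\frac{(1-r\sigma)^2}{1-2r\sigma+r^2}=\delta+\frac{r^2(\sigma-r)^2}{1-2r\sigma+r^2}.
\]
\end{IEEEproof}

\begin{lemma}[Desaturation]\label{lem:desat}
Let $q<q_p$, $\mu_p=m(q_p-q)(1-r)$ and $M=3p\Lambda$. There is an integer $n\ge1$, depending only on $p,r,c,\Lambda$, with the following property. For all admissible data with $\eps\le n^{-2}$ and all $\tau\ge0$,
\[
\|z(\tau)\|_1\ge2Mn\quad\Longrightarrow\quad\|z(\tau+n)\|_1\le\|z(\tau)\|_1-\mu_pn/2 .
\]
\end{lemma}

\begin{IEEEproof}
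Note that $\|z'\|_1\le M$ whenever $\eps\le1$. Suppose the lemma is false. After shifting time, for every $n$ there is a trajectory $z^n$ on $[0,n]$, with data $(\Pi^n,a^n,g^n)$ and $\eps\le n^{-2}$, that violates the implication at $\tau=0$.

\emph{Step 1: rescaling.} Let $Z^n(0)$ be the vector $z^n(0)/n$ with each coordinate clipped to $[-2M,2M]$, and put
\[
Z^n(s)=Z^n(0)+\frac{z^n(ns)-z^n(0)}{n},\qquad 0\le s\le1 .
\]
An unclipped coordinate satisfies $Z_i^n(s)=z_i^n(ns)/n$. A clipped one satisfies $|Z_i^n(s)|\ge M$ and has the sign of $z_i^n(ns)$, and $|z_i^n(ns)|/n-|Z_i^n(s)|$ is a nonnegative constant. Hence
\begin{equation}\label{eq:viol}
\|Z^n(s)\|_1\ge M,\qquad \|Z^n(1)\|_1-\|Z^n(0)\|_1\ge-\mu_p/2 .
\end{equation}
By the Arzel\`a--Ascoli theorem, a subsequence of $Z^n$ converges uniformly to a Lipschitz function $Z$, which also satisfies \eqref{eq:viol}. The target $a^n$ moves by $O(1/n)$ on $[0,n]$. We may therefore assume that it converges uniformly to a constant $\bar a\in[-r,r]^p$. Also $g^n\to0$ uniformly.

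\emph{Step 2: a Lyapunov function for one saturation pattern.} Fix $s_0\in(0,1)$ at which every $|Z_i|$ is differentiable. The set $\mathcal I=\{i:Z_i(s_0)\ne0\}$ is nonempty by \eqref{eq:viol}. Let $\mathcal J$ be its complement. Changing the signs of coordinates preserves admissibility, so assume $Z_i(s_0)>0$ on $\mathcal I$. Define
\[
\lambda=\frac{\sqrt{|\mathcal I|}}{\|\one-\bar a_{\mathcal I}\|},\qquad
U(z)=\sum_{i\in\mathcal I}z_i+\lambda\sum_{i\in\mathcal J}(\log\cosh z_i-\bar a_iz_i).
\]
Let $\bar\xi(z)$ have the blocks $\bar\xi_{\mathcal I}=\one-\bar a_{\mathcal I}$ and $\bar\xi_{\mathcal J}=\tanh z_{\mathcal J}-\bar a_{\mathcal J}$. The gradient $h=\nabla U=(\one,\lambda\bar\xi_{\mathcal J})$ is bounded, and the choice of $\lambda$ gives $\|h\|=\lambda\|\bar\xi\|$. By Lemma~\ref{lem:qp},
\[
h^\top\bar\xi\ge q_p\lambda\|\bar\xi_{\mathcal I}\|^2+\lambda\|\bar\xi_{\mathcal J}\|^2\ge q_p\|h\|\|\bar\xi\| .
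\]
Since $\|h\|\ge1$ and $\|\bar\xi\|\ge1-r$, Lemma~\ref{lem:angle} gives $h^\top\Pi\bar\xi\ge\mu_p$ for every $z$ and every admissible $\Pi$.

\emph{Step 3: passage to the limit.} Take $s_1>s_0$ so close to $s_0$ that $Z_i>0$ on $[s_0,s_1]$ for all $i\in\mathcal I$. Then $\tanh z_i^n\to1$ uniformly on $[ns_0,ns_1]$ for these $i$. Consequently $\xi^n-\bar\xi(z^n)\to0$ and $U(z^n)'\le-\mu_p+o(1)$, uniformly on that interval. The coordinates in $\mathcal J$ are unclipped for large $n$, because $Z_i^n(s_0)\to0$. Integrate, divide by $n$ and let $n\to\infty$:
\[
\sum_{i\in\mathcal I}\big(Z_i(s_1)-Z_i(s_0)\big)+\lambda\sum_{i\in\mathcal J}\big(|Z_i(s_1)|-\bar a_iZ_i(s_1)\big)\le-\mu_p(s_1-s_0).
\]
The second sum is nonnegative, so $\sum_{i\in\mathcal I}\frac{d}{ds}|Z_i|\le-\mu_p$ at $s_0$. For $i\in\mathcal J$, the function $|Z_i|$ has a minimum at $s_0$, so its derivative there is zero. Thus $\frac d{ds}\|Z\|_1\le-\mu_p$ almost everywhere. This contradicts \eqref{eq:viol}.
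\end{IEEEproof}

The outputs of \eqref{eq:hnn} are bounded, so some ultimate radius always exists. The meaningful question is whether it is small. Fix $\alpha,\beta,p,r,c,\Lambda$, and let $\mathcal R(G,L)$ be the supremum of $\limsup_{t\to\infty}\|e(t)\|$ over all admissible data and all initial states. We say that the estimator \emph{tracks globally} if $\mathcal R(G,L)\to0$ as $(G,L)\to(0,0)$.

\begin{theorem}[Exact threshold for global tracking]\label{thm:main}
The estimator \eqref{eq:hnn} tracks globally if and only if $q<q_p(r)$. More precisely:
\begin{itemize}
\item[(a)] Let $q<q_p$. There is $\eps_0>0$, depending only on $p,r,c,\Lambda$, such that \eqref{eq:goal} holds for all admissible data with $\eps\le\eps_0$ and every initial state. The constant $C$ depends only on $p,r,c,\Lambda,\Delta_0$.
\item[(b)] Let $q\ge q_p$, $L>0$ and $G\ge0$, with $G>0$ if $q=q_p$. There are smooth periodic admissible data and a nonempty open set of initial states for which
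\[
\|u(t)\|\to\infty,\qquad \liminf_{t\to\infty}\|e(t)\|\ge(1-r)\alpha .
\]
These data have $\Pi=cI+(\Lambda-c)P_W$ with a one-row regressor $W(t)$. As $L\to0$ with the other constants fixed, the open set contains states with $\Delta_0=O(1/\eps_\ell)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Take $n$ from Lemma~\ref{lem:desat}, and set
\[
\Delta_1=2Mn+p\artanh r,\qquad \eps_0=\min\{n^{-2},\ 1/64,\ \delta/(128\Delta_1)\}.
\]
Repeated use of that lemma gives a time $\tau_1\le2\|z(0)\|_1/\mu_p$ at which $\|z\|_1<2Mn$, and hence $\|\zeta\|_1\le\Delta_1$. Theorem~\ref{thm:region}(b) applies from $\tau_1$. Before that time $\|e\|\le2\alpha\sqrt p$. Since $\|z(0)\|_1\le\Delta_0+p\artanh r$, the initial interval is absorbed into $C$.

(b) Choose $k\le p$ and $a^{(1)}\in\{\pm r\}^k$ that give equality in Lemma~\ref{lem:qp}. Because $q_p\le q<1$, the vector $\one-a^{(1)}$ is not parallel to $\one$; in particular $k\ge2$. We construct the data in $\mathbb R^k$. Padding the target, regressor and disturbance with zeros decouples the remaining neurons.

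Take the constant disturbance $g=G\one/(\alpha\sqrt k)$. For a unit vector $\varphi$, put
\[
\Pi_\varphi=cI+(\Lambda-c)\varphi\varphi^\top,\qquad f(a,\varphi)=-\Pi_\varphi(\one-a)+g .
\]
Thus $f$ is the velocity in \eqref{eq:z} at full saturation, $x=\one$. Let $\varphi^{(1)}$ give equality in Lemma~\ref{lem:angle} for $h=\one$ and $\xi=\one-a^{(1)}$. Then
\[
\nu:=\one^\top f(a^{(1)},\varphi^{(1)})=\sqrt k\,\big(m(q-q_p)\|\one-a^{(1)}\|+G/\alpha\big)>0 .
\]
Let $(a^{(j)},\varphi^{(j)})$, $1\le j\le k$, be the simultaneous cyclic shifts of this pair. The corresponding velocities are the cyclic shifts of $f(a^{(1)},\varphi^{(1)})$. Therefore
\[
\sum_{j=1}^kf(a^{(j)},\varphi^{(j)})=\nu\one .
\]

The product of the cube $[-r,r]^k$ and the unit sphere is connected. Choose in it a smooth $1$-periodic curve $(\tilde a,\tilde\varphi)$ that rests at each of the $k$ pairs for a time close to $1/k$. As $f$ is bounded, this can be done so that every coordinate of $f(\tilde a,\tilde\varphi)$ has mean at least $\nu/(2k)$. Slow the curve down by setting
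\[
a(\tau)=\tilde a(\tau/\Theta),\qquad W(\tau)=\tilde\varphi(\tau/\Theta)^\top,\qquad \Theta\ge\frac{\max\|\tilde a'\|}{c\delta^2\eps_\ell}.
\]
With $\Pi=cI+(\Lambda-c)P_W$, these data are admissible.

Choose $R$ such that $\Lambda\sqrt k(1-\tanh R)\le\nu/(4k)$. While all $z_i\ge R$, each coordinate of $z'$ differs from that of $f$ by at most $\nu/(4k)$. At all times, $|z_i'|\le M_1:=2\Lambda\sqrt k+G/\alpha$.

Suppose that $z_i(0)>R+M_1\Theta$ for all $i\le k$. Then every $z_i$ stays above $R$ during the first period and gains at least $\nu\Theta/(4k)$ over it. By induction this happens in every period. Hence $z_i\to+\infty$ and $x_i\to1$, while $a_i\le r$. Taking the smallest allowed $\Theta$ gives the claim on $\Delta_0$.

The equivalence follows. In case (a), $\mathcal R(G,L)\le5\rho/4$ for small $(G,L)$. In case (b), $\mathcal R(G,L)\ge(1-r)\alpha$ for all $G,L>0$.
\end{IEEEproof}

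\begin{remark}[Nature of the windup]
The period $\Theta$ may be arbitrarily long, so small bounds on $\dot\Pi$ and $\dot b$ do not prevent the failure. For $q>q_p$ it occurs without any disturbance, although for each frozen pair $(\Pi,v^*)$ every trajectory converges to $v^*$. The bad initial states then include some with $\Delta_0$ of order $1/\eps_\ell$. This matches the guaranteed region of Theorem~\ref{thm:region}(b) up to a constant factor.
\end{remark}

\begin{remark}[Compensation neurons]
The compensated estimator of \cite[Theorem~2]{Silva25} has the form \eqref{eq:hnn} in a higher dimension, with $G=0$ and with $d$ included in the target. Our results apply to it whenever the augmented matrix and target satisfy Assumptions~\ref{as:curv} and~\ref{as:target}.
\end{remark}

\subsection{Sharpness of the rate and radius}

\begin{theorem}[Lower bounds]\label{thm:sharp}
The rate $\gamma$ in \eqref{eq:goal} cannot be increased. Furthermore, fix $p\ge2$, $\alpha,\beta,c,r$, a nonnegative pair $(G_1,L_1)\ne(0,0)$, and $\vartheta\in(0,1)$. If $\Lambda$ is large enough, the following holds for $(G,L)=s(G_1,L_1)$ and all sufficiently small $s>0$. There are admissible data whose trajectory from $e(t_0)=0$ satisfies $|v_i(t)|\le r\alpha$ for all $i,t$, and
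\[
\limsup_{t\to\infty}\|e(t)\|\ge\vartheta\rho .
\]
For every $\Lambda\ge c$, the same holds with $\vartheta\sqrt\delta\,\rho$ on the right.
\end{theorem}

\begin{IEEEproof}
Take $\Pi=cI$, $v^*=r\alpha\one$ and $Hd=0$. Then $\dot e_i=-\kappa c(1-x_i^2)e_i$ and $x_i\to r$, so the decay exponent is exactly $\gamma$.

For the radius, it suffices to use two neurons and leave the others decoupled at zero. Choose $r_1<r$ close to $r$, and put $\delta_1=1-r_1^2$ and $D_1=\diag(\delta_1,1)$. We use
\[
a=(r_1,0)^\top+s\,\tilde a(\tau),\qquad g=s\,\tilde g(\tau),
\]
where $(\Pi,\tilde a,\tilde g)$ is periodic and independent of $s$. Let $\chi$ solve
\begin{equation}\label{eq:lin}
\chi'=D_1(-\Pi\chi+\tilde g)-\tilde a',\qquad\chi(0)=0 .
\end{equation}
In the coordinates $\psi=D_1^{-1/2}\chi$, the homogeneous part is $\psi'=-D_1^{1/2}\Pi D_1^{1/2}\psi$. It contracts at rate at least $c\delta_1$. In particular, $\chi$ is bounded independently of $\Lambda$ and of the period.

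Theorem~\ref{thm:region}(b) with $N_0=0$ gives $\xi=O(s)$ uniformly in time. Hence $|x_i|\le r$ for small $s$, and $D(v)=D_1+O(s)$. So $\xi/s$ solves \eqref{eq:lin} up to a forcing term $O(s)$, and $\xi/s-\chi=O(s)$ uniformly in time. It remains to make $\chi$ large once in every period. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Each period has three phases.

\emph{Build-up.} Take $\Pi=cI$, $\tilde g=(G_1/\alpha)\mathbf e_1$ and $\tilde a'=-(L_1/(\alpha\kappa))\mathbf e_1$. If this phase is long enough, $\chi$ ends arbitrarily close to $\chi_\infty\mathbf e_1$, where
\[
\alpha\chi_\infty=\frac{G_1}c+\frac{L_1}{\kappa c\delta_1}.
\]

\emph{Rotation.} Take $\tilde g=\tilde a'=0$, and hold $\Pi=cI+(\Lambda-c)\varphi\varphi^\top$ for a time $\Lambda^{-1/2}$. As $\Lambda\to\infty$, the transition matrix of $\psi$ tends to the orthogonal projector onto $(D_1^{1/2}\varphi)^\perp$. This can be any line. We use the familiar device of rotating a vector by successive projections: $J$ projections at angular steps $\pi/(2J)$ map $\mathbf e_1$ to $\cos^J(\pi/(2J))\,\mathbf e_2$, and this factor tends to $1$. Choose $J$ large, and then $\Lambda$ large. Then $\psi$, and therefore $\chi$, ends arbitrarily close to $\delta_1^{-1/2}\chi_\infty\mathbf e_2$.

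\emph{Return.} Take $\Pi=cI$ and $\tilde g=0$, and move $\tilde a$ back to its starting value at the same speed as before.

As $r_1\to r$, the ratio $\alpha s\,\delta_1^{-1/2}\chi_\infty/\rho$ tends to $1$. This proves the first bound. Omitting the rotation proves the second.
\end{IEEEproof}

\subsection{Tuning rules}

\paragraph{Choose $\alpha$ from the condition number}
Suppose that $|v_i^*|\le\theta_{\max}$, so that $r=\theta_{\max}/\alpha$. For $p\ge2$ we have $\sqrt{1-r^2}\le q_p\le q_2=(1+r^2)^{-1/2}$. By Theorem~\ref{thm:main}, for global tracking
\[
\alpha>\frac{\Lambda+c}{2\sqrt{\Lambda c}}\,\theta_{\max}\ \text{ is sufficient},\qquad
\alpha>\frac{\Lambda-c}{2\sqrt{\Lambda c}}\,\theta_{\max}\ \text{ is necessary}.
\]
The neuron range must therefore grow like $\frac12\sqrt{\Lambda/c}$. The choices $\alpha=2\theta_{\max}$ and $\alpha=5\theta_{\max}$, which delimit the range recommended in \cite{Silva25}, cover in every dimension the condition numbers below $7+4\sqrt3\approx13.9$ and $49+20\sqrt6\approx98.0$, respectively.

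\paragraph{Add a leak if $\alpha$ is fixed}
The threshold can also be removed by a leak that acts only outside the target range. The idea is that of the switching $\sigma$-modification \cite{IT86}. Put $\bar z=\artanh r$ and $\mathrm{dz}(z)_i=\operatorname{sign}(z_i)\max\{|z_i|-\bar z,0\}$.

\begin{corollary}[Anti-windup]
Add $-k_0\,\mathrm{dz}(z)$, with $k_0>0$, to the right side of \eqref{eq:z}. Let the data be admissible, with any $q<1$, and suppose that
\[
\eps\le1/64,\qquad 256\,p\,(\bar z+M/k_0)\,\eps_\ell\le\delta,\qquad M=3p\Lambda .
\]
Then \eqref{eq:goal} holds from every initial state, with $C$ depending only on $p,r,c,\Lambda,k_0,\Delta_0$.
\end{corollary}

\begin{IEEEproof}
Since $\xi^\top\mathrm{dz}(z)\ge0$, inequality \eqref{eq:Bdot} remains true, and so does Theorem~\ref{thm:region}(b). Whenever $|z_i|\ge\bar z+2M/k_0$, we have $|z_i|'\le-M$. After a time $\|z(0)\|_\infty/M$, therefore, $\|\zeta\|_1\le2p(\bar z+M/k_0)$. Theorem~\ref{thm:region}(b) applies from that time, and the initial interval is absorbed into $C$.
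\end{IEEEproof}

\section{Worked Examples}\label{sec:ex}

\subsection{Targets in half of the neuron range}
Table~\ref{tab:thr} evaluates \eqref{eq:qp} for the value $r=1/2$ used in \cite{Silva25}. Since $(1+r)/2=3/4$, the limiting threshold is reached at $p=4$.

\begin{table}[ht]
\centering
\caption{Exact thresholds for $r=1/2$.}\label{tab:thr}
\begin{tabular}{ccc}
\toprule
$p$ & $q_p$ & Critical value of $\Lambda/c$\\
\midrule
$1$ & $1$ & $\infty$\\
$2$ & $2/\sqrt5$ & $9+4\sqrt5\approx17.94$\\
$3$ & $5/\sqrt{33}$ & $(29+5\sqrt{33})/4\approx14.43$\\
$\ge4$ & $\sqrt3/2$ & $7+4\sqrt3\approx13.93$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Box constraints}
Two-sided bounds on every parameter give $A_\theta=[\,I\ \ {-I}\,]^\top$ and $A=[\,A_\theta\ \ {-I_{2p}}\,]$. Then
\[
P_{A,\theta}=A_\theta^\top A_\theta\,(A_\theta^\top A_\theta+I)^{-1}=\tfrac23I .
\]
The model of \cite[Theorem~1]{Silva25} thus has $\Pi=P_W+\frac23\eta I$, with $c=2\eta/3$, $\Lambda=c+1$ and $q=3/(3+4\eta)$. The data in Theorem~\ref{thm:main}(b) have exactly this form, so the threshold is sharp within this model. For $r=1/2$ and $p\ge4$, the model tracks globally over all regressors if and only if
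\[
\eta>\frac{2\sqrt3-3}{4}\approx0.116 .
\]

\subsection{Windup with one equality constraint and exact data}
Take $p=2$ and the single constraint $\theta_1+\theta_2=0$. There are no slack neurons, and $\Pi=P_W+\frac\eta2\one\one^\top$. Let the true parameter $\theta=v^*$ move along the constraint between $\pm\alpha(r,-r)^\top$, and let the measurement $W\theta$ be exact. Then $b=P_W\theta$ is computed from the data.

Choose $\varphi^{(1)}$ as in Lemma~\ref{lem:angle} for $h=\one$ and $\xi=(1-r,1+r)^\top$. A direct computation gives
\[
\nu=-\one^\top\Pi\xi=\sqrt{1+r^2}-1-2\eta .
\]
Neither $\varphi^{(1)}$ nor its swap is parallel to $\one$. Up to sign, they can be joined by an arc that avoids this direction, and along that arc $\Pi$ is uniformly positive definite. The construction in Theorem~\ref{thm:main}(b) therefore applies whenever $2\eta<\sqrt{1+r^2}-1$. The parameter is identifiable at every instant and drifts arbitrarily slowly. Yet, from an open set of initial states, the estimate converges to the infeasible corner $(\alpha,\alpha)$.

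\section{Conclusions and Future Work}\label{sec:end}
For slow drift and small disturbances, the unsaturation hypothesis on the trajectory of the HNN estimator can be removed exactly when $(\Lambda-c)/(\Lambda+c)<q_p(r)$. In the other cases, tracking is still guaranteed from internal states of size up to order $1/L$. A larger neuron range or a dead-zone leak restores it globally.

\emph{Limitations.} The analysis is in continuous time, for $\tanh$ neurons and uniformly positive definite $\Pi$. As in \cite[Theorem~1]{Silva25}, slack neurons enter only through $P_{A,\theta}$, and nothing is claimed about their own dynamics. The threshold is a worst-case statement over the admissible data. In the range $\sqrt\delta\le q<q_p$, the constant $\eps_0$ comes from a compactness argument and is not explicit.

\emph{Future work.} Open problems are an explicit $\eps_0$ in that range, the exact first-order radius for fixed $\Lambda$, which lies between $\sqrt\delta\rho$ and $\rho$, and the threshold for general polyhedral target sets.

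\end{document}
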